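# A Sharp Lower Bound for Round-by-Round Data Collection Under Sparse Random Sampling in High-Degree Sensor Networks

Claude

*Autonomous unpublished manuscript*

We study how much residual energy is lost when the data gathering trees for Sparse Random Sampling (SRS) are chosen one round at a time. The network has at most $n$ nodes, degrees at most $\Delta$, and link costs at most $\beta$. In each of $m$ rounds, every sensor is a source with probability $s$. We assume that $s$ is bounded away from 1, that $(sn)^{2/3}\le\Delta=o(sn)$, and that $\ln n\ll m\ll\Delta/\ln^2 n$. We construct a network with equal link costs and equal batteries on which every round-by-round algorithm falls short of the optimal minimum residual energy by at least
$$(\kappa-o(1))\,\beta\sqrt{2\nu m\Delta\ln(sn/\Delta)}$$
in expectation. Here $\nu$ is an explicit function of $s$, and $\kappa=0.4737\ldots$ is the positive root of $1-2\kappa=e^{-2-2\kappa}$. If also $sm\gg\ln n$, we give a round-by-round algorithm that matches this bound on every network, so the constant is exact. In contrast, if the source sets are read in advance, one spanning tree, pruned in each round, loses at most $4\beta m$ on any network.

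CCS Concepts: • **Networks → Sensor networks**; • **Theory of computation → Online algorithms**

Additional Key Words and Phrases: Data collection, sparse sensing matrices, residual energy, lower bounds, online load balancing

## 1 INTRODUCTION

This article concerns the limits of round-by-round tree construction in Wireless Sensor Networks (WSNs). In the SRS scheme of Yu and Baek (2017), the sink gathers $m$ linear measurements, each over a tree that reaches a random set of sources. The objective is the minimum residual energy after the last round. Yu and Baek optimize each round separately with an algorithm called AMREST. They note that this can leave a significant gap to the $m$-round optimum, but they anticipate that the gap grows slowly with the network size because $m$ is small. Their performance theorems concern a single round. We ask how small the gap can be made if AMREST, and the greedy objective itself, are replaced by an arbitrary rule.

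One line of related work constructs trees of small degree. Fürer and Raghavachari (1994) approximated the minimum-degree Steiner tree to within one, and Lau and Singh (2013) gave additive degree guarantees in the presence of costs. Fukunaga and Nagamochi (2010) treated weighted degrees, with multiplicative violations for Steiner networks. These works build one network for known terminals. Liang and Liu (2007) considered a sequence of queries and proposed heuristics based on residual energy.

A second line concerns online allocation with stochastic arrivals. Losses of order $\sqrt{\text{load}\times\log(\text{number of resources})}$ are familiar there (Agrawal et al. 2014; Gupta and Molinaro 2016; Devanur et al. 2019). Recent work treats algorithms with few samples (Faw et al. 2026) and gives tight orders for random-order and unknown-distribution load balancing (arXiv:2612.50517). These bounds hold up to constant factors. Our lower bound applies even when the distribution is known, and it determines the leading constant. To our knowledge, such a constant has not been found before, either for data gathering or for the underlying load balancing problem.

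**Contributions:** Let $U=\beta\sqrt{2\nu m\Delta\ln(sn/\Delta)}$. Under Assumption (A) of Section 2, which requires high degree and a moderate number of rounds, every round-by-round algorithm has worst-case expected gap at least $(\kappa-o(1))U$. This holds regardless of computing power, and the bound is polynomial in $n$ for the scalings of $s$ and $m$ simulated by Yu and Baek. If also $sm/\ln n\to\infty$, we achieve $(\kappa+o(1))U$. For trees fixed before any source set is seen, the exact constant under (A) is 1. Finally, with no assumption on the parameters, a single spanning tree computed from all the source sets has gap at most $4\beta m$.

**Paper Organization:** Section 2 describes the sampling model. Section 3 defines the gap and states the lower bound. Section 4 presents the matching algorithm, which is analyzed in Section 5. Section 6 concludes, and the appendixes contain the proofs.

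## 2 SPARSE RANDOM SAMPLING

Each row of the sensing matrix corresponds to a round, and its nonzero entries mark the sources. Thus each sensor belongs to the source set $S_i$ of round $i$ with the *retention probability* $s$, independently over sensors and rounds.

A group of $\ell$ sensors contains a source with probability $1-(1-s)^\ell$. The largest variance that such an event can have is
$$\nu=\max_{\ell\in\{1,2,\ldots\}}(1-s)^\ell\bigl(1-(1-s)^\ell\bigr).\tag{1}$$
For $s\ge1/2$ we have $\nu=s(1-s)$. For $s<1/2$, some power of $1-s$ lies in $[1/3,2/3]$, so $2/9\le\nu\le1/4$. The maximum is attained at some $\ell\le\lceil(\ln2)/s\rceil\le2/s$.

We regard $s$, $m$, and the degree bound $\Delta$ as functions of $n$, and let $n\to\infty$.

**Assumption (A).** The probability $s$ is bounded away from 1, and
$$(sn)^{2/3}\le\Delta=o(sn),\qquad \ln n=o(m),\qquad m\ln^2n=o(\Delta).$$

Define
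$$H=\ln(sn/\Delta),\qquad U=\beta\sqrt{2\nu m\Delta H}.$$
Under (A), $\nu$ is bounded away from zero, $H\to\infty$, and
$$\beta m\ln n=o(U),\qquad \beta\sqrt{m\Delta}=o(U).\tag{2}$$

## 3 PROBLEM FORMULATION

A *network* is a connected graph $G=(V,L)$ with edge weights $w(l)\in(0,\beta]$ and initial energies $I(v)$. The sink $v_1$ has infinite energy, and the other nodes are *sensors*. An *$(n,\Delta)$-network* has at most $n$ nodes and maximum degree at most $\Delta$.

Round $i$ uses a tree $T_i$ that contains $S_i$ and is rooted at the sink. Node $v$ spends $C(T_i,v)$, the total weight of its edges in $T_i$. Problem $(\mathbf P_0)$ of Yu and Baek is to maximize
$$R=\min_{v\ne v_1}\Bigl[I(v)-\sum_{i=1}^mC(T_i,v)\Bigr].$$
Let $R^*$ be its optimal value for the realized source sets. The *gap* of a scheme is $R^*-R$.

To *prune* a tree to $S_i$ is to keep only the paths from $S_i$ to the sink. We consider two classes of schemes. Both may be randomized, and both know the network, $s$, and $m$.

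- A *round-by-round algorithm* chooses $T_i$ from $S_1,\ldots,S_i$.
- An *oblivious scheme* chooses a spanning tree for each round before seeing any source set, and then prunes it.

The first class contains Algorithm 1 of Yu and Baek, their variant with a cap on total energy, and the greedy method with an exact single-round solver. The second contains their modified minimum spanning tree baseline.

Let $\kappa=0.4737\ldots$ be the unique root in $(0,1/2)$ of
$$\ln\frac1{1-2\kappa}-2\kappa=2.\tag{3}$$

**Theorem 3.1.** *Assume (A) and fix $\varepsilon>0$. For all large $n$, there is an $(n,\Delta)$-network with all weights equal to $\beta$ and all sensor energies equal, on which*

*(a) every round-by-round algorithm has expected gap at least $(\kappa-\varepsilon)U$;*

*(b) every oblivious scheme has expected gap at least $(1-\varepsilon)U$.*

Proof. See Appendix A. □

The network has many *hubs*, each with random traffic that it cannot avoid. A hub can pass some of its other traffic to a series of *pools*. Successive pools have enough spare energy for fewer and fewer hubs. With hindsight, each pool serves the hubs with the most traffic, and the fluctuations are cancelled. A round-by-round algorithm learns only gradually which hubs these are, so it can use the small pools effectively only in late rounds.

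The constant comes from the rate at which this information is revealed. Let $a=1/(2\kappa)-1$, and define a measure on $[0,1]$ by
$$d\mu(u)=\frac{u\,du}{2(u+a)^2}.$$
For an integer $K\ge2$, put $z_j=j/K$. For $1\le j\le K$, put
$$b_j=\sqrt{z_j^2-z_{j-1}^2},\qquad \tau_j=\mu([z_{j-1},z_j]),\qquad r_j=\sqrt{\tau_j}-b_j\sum_{k=j+1}^K\frac{\tau_k}{z_{k-1}}.$$

**Lemma 3.2.** *We have $\sum_j\tau_j=1$. As $K\to\infty$,*
$$\sum_{j=1}^K\bigl(b_j\sqrt{\tau_j}-z_{j+1}\tau_j\bigr)\to\kappa
\qquad\text{and}\qquad \|r\|_2\to\kappa.$$

Proof. See Appendix B. □

The first limit gives the lower bound, and the second gives the upper bound. In both proofs we divide the rounds into $K$ consecutive *blocks* of lengths $m_j=\tau_jm+O(1)$. We write $\theta_j=m_j/m$.

## 4 PROPOSED ALGORITHM

The algorithm converts tree construction into an assignment problem. It then solves that problem once per block for a forecast of the total demand.

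### 4.1 Basic Notions

Fix a depth-first search tree $D$ of $G$ rooted at the sink. Every edge of $G$ joins an ancestor, its *upper end*, to a descendant, its *lower end*. Let $D_c$ be the subtree rooted at $c$.

- *Job*: Every sensor $c$ is a job. It is *active* in a round if $D_c$ contains a source.
- *Eligible node*: A node $v$ is eligible for $c$ if it is a proper ancestor of $c$ and has an edge to $D_c$. Fix a lightest such edge, and denote its weight by $w_{cv}$. The parent of $c$ is always eligible.
- *Load*: Assigning $c$ to an eligible node $v$ places load $w_{cv}$ on $v$.
- *Closed set*: A set of jobs is closed if it contains all sensor ancestors of its members. The active jobs form a closed set.

**Lemma 4.1.** *(a) For every tree $T$ containing the sources and the sink, the active jobs have an assignment with load at most $C(T,v)+\beta$ at every sensor $v$.*

*(b) From an assignment of a closed set of jobs, one can build in polynomial time a tree containing these jobs and the sink, in which every sensor spends at most its load plus $2\beta$. Restricting the assignment to a closed subset gives a subtree.*

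Proof. See Appendix C. □

The proof selects the edge that reaches highest out of each subtree, a device also used by Khuller and Vishkin (1994). We need the following rounding theorem as well.

**Lemma 4.2 (Lenstra et al. 1990).** *Suppose that jobs are fractionally assigned to machines, and that every permitted job–machine pair has size at most $P$. One can find in polynomial time an integral assignment that increases the load of each machine by at most $P$.*

For a set $J$ of jobs and a demand vector $N\in\mathbb R_{\ge0}^J$, a *plan* is a vector $x\ge0$ on the eligible pairs with $\sum_vx_{cv}=N_c$. Define
$$\operatorname{load}_v(x)=\sum_cw_{cv}x_{cv},\qquad 
\Phi(N)=\min_x\max_{v\ne v_1}\bigl[\operatorname{load}_v(x)-I(v)\bigr].$$
The function $\Phi$ is the value of a linear program and is convex. If $N_c$ counts the rounds in which $c$ is active, then Lemma 4.1(a), applied to the optimal trees, gives for every $J$
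$$-R^*\ge\Phi(N)-\beta m.\tag{4}$$

To obtain independent demands, we divide the jobs into three types. Let $g=\lceil(\ln n)/s\rceil$.

- A job $c$ is *large* if $|D_c|\ge g$. We treat it as active in every round and set $p_c=1$.
- A job is *random* if it is not large and its parent is large or is the sink. We set $p_c=1-(1-s)^{|D_c|}$.
- All other jobs are *minor*.

Unless stated otherwise, $J$ consists of the large and random jobs. The subtrees of random jobs are disjoint. Hence their activities are independent, each node is eligible for at most $\Delta$ of them, and
$$p_c\ge s,\qquad \sum_{c\text{ random}}p_c\le sn.\tag{5}$$

### 4.2 Outline

Let $\delta=1/K$, and let $\Psi$ be the standard normal distribution function. Let $N_c^j$ count the rounds of block $j$ in which $c\in J$ is treated as active, and put $N_c=\sum_jN_c^j$.

**Step 1 (Solve for the mean).** Compute an optimal plan $x^0$ for the demand $mp$. Put $y_{cv}=x^0_{cv}/(mp_c)$. Then perform Steps 2–5 for $j=1,\ldots,K$.

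**Step 2 (Forecast).** If $j=1$, set $\tilde N^1=mp$. Otherwise, put
$$\zeta_{jc}=\frac1{z_{j-1}}\sum_{k<j}b_k\gamma_{kc},$$
where the scores $\gamma_{kc}$ come from Step 5. Let $\tilde N_c^j$ be the $\Psi(\zeta_{jc})$-quantile of $\mathrm{Bin}(m,p_c)$. In either case, compute an optimal plan $x^j$ for $\tilde N^j$.

**Step 3 (Assign fractionally).** During block $j$, regard each activation of $c\in J$ as one divisible unit. Split the first $(1-\delta)\theta_j\tilde N_c^j$ units in proportion to $(x^j_{cv})_v$. Split any further units in proportion to $(y_{cv})_v$.

**Step 4 (Build the trees).** In each round, make that round's fractional assignment integral by Lemma 4.2. Assign every active minor job to its parent. Apply Lemma 4.1(b) and prune.

**Step 5 (Score the block).** For each $c\in J$, let $F_c$ be the distribution function of $\mathrm{Bin}(m_j,p_c)$. Independently draw $u$ uniformly between $F_c(N_c^j-1)$ and $F_c(N_c^j)$, and set $\gamma_{jc}=\Psi^{-1}(u)$.

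### 4.3 The Forecast

Re-solving against estimates of the hindsight problem is a standard technique; see, for example, Vera and Banerjee (2021). What matters here is the scaling in Step 2. The scores are independent standard normal variables, and $\sum_{k<j}b_k^2=z_{j-1}^2$. Therefore $\tilde N^j$ has exactly the distribution of $N$ for $j\ge2$. Together with Jensen's inequality for $j=1$, this gives
$$\mathbb E\,\Phi(\tilde N^j)\le\mathbb E\,\Phi(N)\qquad(1\le j\le K).\tag{6}$$
The forecast thus magnifies the fluctuations seen so far, yet on average it is no harder to serve than the true demand.

## 5 ALGORITHM ANALYSIS

**Theorem 5.1.** *Assume (A) and fix $\varepsilon>0$. There is a constant $K$ such that the following hold for all large $n$ and every $(n,\Delta)$-network.*

*(a) If $sm/\ln n\to\infty$, the algorithm of Section 4.2 has expected gap at most $(\kappa+\varepsilon)U$.*

*(b) Some oblivious scheme that uses one spanning tree in all rounds has expected gap at most $(1+\varepsilon)U$.*

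Proof. See Appendix D. □

**Corollary 1.** *Under (A), the smallest worst-case expected gap over $(n,\Delta)$-networks is $(1+o(1))U$ for oblivious schemes and $\Theta(U)$ for round-by-round algorithms. If also $sm/\ln n\to\infty$, the latter is $(\kappa+o(1))U$.*

For fixed $s$, the additional condition follows from (A). The algorithm solves $K$ planning programs and performs one polynomial-time rounding per round. We treat the sampling and quantile evaluations in Steps 2 and 5 as exact.

The loss in Corollary 1 is due to ignorance of later source sets. Once these are known, a much smaller gap is possible without ever changing the tree.

**Theorem 5.2.** *For any network and any given sets $S_1,\ldots,S_m$, one can find in polynomial time a spanning tree whose prunings satisfy $R\ge R^*-4\beta m$.*

Proof. See Appendix E. □

To compare the bounds, take $\Delta=\lfloor sn/\ln n\rfloor$ and the two scalings of $s$ and $m$ simulated by Yu and Baek. Both satisfy (A), so Theorem 3.1 applies.

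Table 1. Worst-Case Gaps

| $s$ | $m$ | Every round-by-round algorithm | One tree, source sets known |
|---|---|---|---|
| $1/\ln n$ | $\lceil\ln^2n\rceil$ | $\Omega(\beta\sqrt{n\ln\ln n})$ | $O(\beta\ln^2n)$ |
| $1/\sqrt n$ | $\lceil\ln^3n\rceil$ | $\Omega(\beta n^{1/4}\ln n)$ | $O(\beta\ln^3n)$ |

In the protocol of Yu and Baek, the sink can generate the whole sensing matrix from a seed. The information required by Theorem 5.2 is therefore already available to it.

## 6 CONCLUSION

We determined how far round-by-round data collection under SRS can be improved in high-degree networks. Under (A), its worst-case gap is of order $U$, and the optimal leading constant is $0.4737\ldots$ when $sm/\ln n\to\infty$. Reading the sensing matrix in advance reduces the gap to at most $4\beta m$. These results concern additive loss on general graphs. We have not determined the gap for geometric networks, the constant for smaller degrees, or the round-by-round constant when $sm=O(\ln n)$.

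## APPENDIXES

We scale energies so that $\beta=1$. Except in Appendix B, $K$ is fixed as $n\to\infty$, and implied constants may depend on $K$.

## A PROOF OF THEOREM 3.1

**The network.** Let $\ell\le2/s$ attain (1), and put $p=1-(1-s)^\ell$. Since $p(1-p)=\nu$, the number $p$ is bounded away from 0 and 1. A *cluster* is a path of $\ell$ sensors, one end of which is its *head*. A cluster is *active* if it contains a source, which happens with probability $p$. Set
$$h=\Bigl\lfloor\frac{sn}{3\Delta}\Bigr\rfloor,\qquad d=\lfloor(1-1/K)\Delta\rfloor,\qquad W=\sqrt{2\nu md\ln h},$$
$$f=\Bigl\lceil\frac W{Kpm}\Bigr\rceil,\qquad h_k=\lceil h^{1-z_k^2}\rceil\quad(0\le k\le K).$$
Thus $h_0=h$ and $h_K=1$. By (A), we have $h\to\infty$, $h\le\sqrt\Delta$, and $W/m\to\infty$. Consequently,
$$W=(\sqrt{1-1/K}+o(1))U,\qquad pmf=(1+o(1))W/K,$$
and $hf=O(\Delta\sqrt{(\ln n)/m})=o(\Delta)$.

The network consists of the following parts.

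- The sink is adjacent to $h$ hubs and $K$ pools.
- Each hub is adjacent to the heads of $d$ *private* clusters of its own.
- For each hub $v$ and pool $k$, there are $f$ *shared* clusters whose heads are adjacent to both.
- Pool $k$ is adjacent to the heads of $d-\lceil h_{k-1}f/p\rceil$ private clusters of its own.

Since $hf=o(\Delta)$, for large $n$ the last count is positive and all degrees are at most $\Delta$. The number of nodes is at most $1+(h+K)(1+\ell\Delta)\le(2/3+o(1))n$.

Put $B=mp(d+Kf)$. Let $P_k$ be the total number of activations of the private clusters of pool $k$. Then
$$B-O(h_{k-1}W)\le\mathbb EP_k\le B-h_{k-1}mf.\tag{7}$$
Let $M$ be the largest total expenditure of a sensor under a given scheme, minus $B$. Let $M^*$ be the same quantity for the optimal trees. Since the batteries are equal, the gap is $M-M^*$.

For a hub $v$, let $X_{vj}$ be the number of activations of its private clusters in block $j$, minus the mean $m_jdp$. Put $X_v=\sum_jX_{vj}$.

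**The optimum.** We show that $\mathbb EM^*\le o(U)$. Rank the hubs so that $X_{(1)}\ge\cdots\ge X_{(h)}$. Attach the clusters shared by $v$ and pool $k$ to the pool if $v$ has rank at most $h_{k-1}$, and to $v$ otherwise. Attach the private clusters to their owners, and the hubs and pools to the sink. Prune this spanning tree in every round.

A cluster node spends at most $2m\le B$. Pool $k$ spends at most $m+P_k+h_{k-1}mf$. By (7), this exceeds $B$ by at most $m+|P_k-\mathbb EP_k|$, whose expectation is $o(U)$ by (2).

Let $\xi$ be the largest absolute deviation from $pmf$ among the activation counts of the $hK$ shared groups. Hoeffding's inequality gives $\mathbb E\xi=O(\sqrt{mf\ln h})=o(U)$.

For a given hub, let $k\in\{1,\ldots,K\}$ be the largest index such that its rank is at most $h_{k-1}$. Its rank is then at least $h_k$, and pools $1,\ldots,k$ serve it. Since $kpmf\ge z_kW$, its expenditure exceeds $B$ by at most
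$$X_{(h_k)}-z_kW+K\xi+m.$$

Put $\lambda=z_kW/(\nu md)$, which tends to zero. The binomial moment generating function gives
$$\mathbb Ee^{\lambda X_v}\le\exp\bigl((1+o(1))\lambda^2\nu md/2\bigr)=h^{z_k^2+o(1)}.$$
Also $h_ke^{\lambda X_{(h_k)}}\le\sum_ve^{\lambda X_v}$ and $\lambda z_kW=2z_k^2\ln h$. Hence
$$\mathbb Ee^{\lambda(X_{(h_k)}-z_kW)}\le(h/h_k)\,h^{-z_k^2+o(1)}\le h^{o(1)}.$$
By Jensen's inequality,
$$\mathbb E(X_{(h_k)}-z_kW)^+\le\lambda^{-1}\ln(1+h^{o(1)})=o(W).$$
Summing over the $K$ values of $k$ proves $\mathbb EM^*\le o(U)$.

**Selecting a hub.** We use nested random sets, in the spirit of Azar et al. (1995). Here the sets are generated by the sampling itself. Let $A_0$ be the set of hubs. Let $A_j$ consist of the $h_j$ members of $A_{j-1}$ with the largest $X_{vj}$, breaking ties uniformly with fresh randomness. Write $A_K=\{v^*\}$.

The hub $v^*$ is independent of the activity of the shared clusters. It also has the following property, because later private counts are independent of the past and identically distributed over hubs.

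> (S) Given $A_1,\ldots,A_j$, the source sets through block $j$, and the algorithm's random bits, $v^*$ is uniform on $A_j$.

We claim that
$$\mathbb EX_{v^*j}\ge(b_j\sqrt{\tau_j}-o(1))W.\tag{8}$$
We use the following classical consequence of Stirling's formula (Feller 1968, Chapter VII). If $p$ is bounded away from 0 and 1, $x\to\infty$, and $x=o(t^{1/6})$, then
$$\Pr\bigl[\mathrm{Bin}(t,p)\ge tp+x\sqrt{tp(1-p)}\bigr]=e^{-(1+o(1))x^2/2}.$$

Fix $\eta\in(0,1)$. Take $t=m_jd$ and $x=(1-\eta)b_j\sqrt{2\ln h}$. The estimate applies because $t/\ln^4n\to\infty$. The number of hubs in $A_{j-1}$ with $X_{vj}\ge x\sqrt{\nu m_jd}$ is binomial with mean
$$h_{j-1}h^{-(1-\eta)^2b_j^2+o(1)}\ge h_jh^{\Omega(1)}.$$
With probability $1-o(1)$, therefore, every member of $A_j$ reaches this threshold, which equals $(1-\eta+o(1))b_j\sqrt{\tau_j}W$.

On the remaining event, the average of $X_{vj}$ over $A_j$ is still at least its average over $A_{j-1}$. The latter has expected absolute value at most $\sqrt{md}=o(W)$. By (S), $\mathbb EX_{v^*j}$ equals the expected average over $A_j$. Since $\eta$ is arbitrary, (8) follows.

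**Proof of (a).** Fix a round-by-round algorithm. We may assume $\mathbb EM\le U$, since otherwise the claim follows from $\mathbb EM^*\le o(U)$.

The head of an active cluster belongs to that round's tree, and its parent is an adjacent hub or pool. Let $Q_{vjk}$ count the activations in block $j$ of clusters shared by $v$ and pool $k$ for which this parent is the pool. Every other activation of a cluster adjacent to $v$ costs $v$ one unit. Since $v^*$ is independent of the shared activity,
$$\mathbb EM\ge\sum_j\mathbb EX_{v^*j}-\sum_{j,k}\mathbb EQ_{v^*jk}.\tag{9}$$

For $k\le j+1$, we bound $Q_{v^*jk}$ by the number of activations of that group in block $j$. This gives
$$\mathbb EQ_{v^*jk}\le pm_jf=(1+o(1))\tau_jW/K.$$

For $k\ge j+2$, we use the expenditure of the pool, which gives $P_k+\sum_vQ_{vjk}\le B+M$. The numbers $Q_{vjk}$ are determined by the end of block $j$. Thus (S) and (7) imply
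$$\mathbb EQ_{v^*jk}=\frac1{h_j}\,\mathbb E\sum_{v\in A_j}Q_{vjk}
\le\frac{\mathbb EM+O(h_{k-1}W)}{h_j}=o(W),$$
because $h_{k-1}\le h_{j+1}=o(h_j)$.

Substituting these bounds and (8) into (9) yields
$$\mathbb EM\ge W\sum_j\bigl(b_j\sqrt{\tau_j}-z_{j+1}\tau_j\bigr)-o(U).$$
The error term does not depend on the algorithm. By Lemma 3.2, taking $K$ large proves (a).

**Proof of (b).** Again assume $\mathbb EM\le U$. Now let $v^*$ maximize $X_v$, with uniform tie-breaking. The argument for (8), with one block and one surviving hub, gives $\mathbb EX_{v^*}\ge(1-o(1))W$. Inequality (9) still holds.

For an oblivious scheme, the numbers $Q_{vjk}$ depend only on the chosen spanning trees and the shared activity. They are therefore independent of $v^*$. Pool 1 contributes at most $pmf$ to the subtracted sum in (9). Each pool $k\ge2$ contributes at most $(\mathbb EM+O(h_1W))/h=o(W)$. Hence $\mathbb EM\ge(1-1/K-o(1))W$, and taking $K$ large proves (b).

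## B PROOF OF LEMMA 3.2

We have $1/(1+a)=2\kappa$ and $(1+a)/a=1/(1-2\kappa)$. Direct integration and (3) give
$$\mu([0,1])=\frac12\Bigl(\ln\frac{1+a}a-\frac1{1+a}\Bigr)=1,$$
$$\int_0^1(u+2a)\,d\mu(u)=\kappa,\qquad \int_z^1\frac{d\mu(u)}u=\frac1{2(z+a)}-\kappa.$$

By the mean value theorem for integrals, $\tau_j=b_j^2/(4(u_j+a)^2)$ for some $u_j\in[z_{j-1},z_j]$. Therefore
$$\sum_j(b_j\sqrt{\tau_j}-z_{j+1}\tau_j)=\sum_j(2u_j+2a-z_{j+1})\tau_j=\kappa+O(1/K).$$

For $k\ge2$,
$$0\le\frac{\tau_k}{z_{k-1}}-\int_{z_{k-1}}^{z_k}\frac{d\mu(u)}u\le\frac1{2a^2K(k-1)}.$$
Summing over $k>j$ gives, uniformly in $j$,
$$\frac{r_j}{b_j}=\frac1{2(u_j+a)}-\frac1{2(z_j+a)}+\kappa+O\Bigl(\frac{\ln K}K\Bigr)=\kappa+O\Bigl(\frac{\ln K}K\Bigr).$$
The second limit follows because $\sum_jb_j^2=1$.

## C PROOF OF LEMMA 4.1

(a) Order the edges of $T$ by increasing depth of their upper ends in $D$, breaking ties in a fixed way. For an active job $c$, let $e_c$ be the first edge whose lower end lies in $D_c$. Some edge of $T$ leaves $D_c$, so the upper end of $e_c$ is a proper ancestor of $c$.

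If the parent $u$ of $c$ is a sensor and $e_u=e_c$, assign $c$ to $u$. Otherwise, assign $c$ to the upper end of $e_c$, at load at most $w(e_c)$.

The first rule gives each $u$ at most one job, since the lower end of $e_u$ lies in at most one child subtree. For the second rule, fix an edge $e$. The jobs with $e_c=e$ all lie on the path in $D$ from the sink to the lower end of $e$. Any job between two of them also selects $e$. Hence only the highest is assigned by the second rule. Each edge of $T$ is thus charged at most once, and to one of its own ends.

(b) Begin with the sink, and process the jobs in order of increasing depth. Skip $c$ if it is already in the tree. Otherwise, let $e$ be the edge defining $w_{cv}$, where $v$ is the node to which $c$ is assigned. Add the path of $D$ from $c$ down to the lower end of $e$, followed by $e$.

The node $v$ is already present, because it is the sink or an earlier job. An earlier downward path can enter $D_c$ only through $c$, so no node of $D_c$ is present yet. The result is therefore a tree.

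Each sensor lies on at most one downward path. That path and its final edge contribute at most two edges at the sensor. Its other edges are final edges of jobs assigned to it, which proves the energy bound. Finally, whether $c$ is skipped depends only on the assignments of its ancestors. This proves the statement about closed subsets.

## D PROOF OF THEOREM 5.1

**Reduction to fractional loads.** A large job is actually inactive in a round with probability at most $(1-s)^g\le1/n$. Treating large jobs as always active thus adds at most $m$ units of demand in expectation. Each unit raises $\Phi$ by at most one, so (4) gives
$$\mathbb E[-R^*]\ge\mathbb E\Phi(N)-2m.$$

Minor jobs load only sensors $v$ with $|D_v|<g$. Their total load on $v$ is at most $\sum_i|S_i\cap D_v|$, which is stochastically dominated by $\mathrm{Bin}(mg,s)$. By the exponential moment bound, its expected maximum over $v$ is at most $\ln n+(e-1)mgs=O(m\ln n)$.

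Let $\Lambda_v$ be the total fractional load that the jobs of $J$ place on $v$. Step 4 adds at most $3m$ to the loads. By (2),
$$\mathbb E[R^*-R]\le\mathbb E\max_{v\ne v_1}[\Lambda_v-I(v)]-\mathbb E\Phi(N)+o(U).\tag{10}$$

We next establish a maximal inequality. A direct union bound would give $\ln n$ where we need $H$.

**Lemma D.1.** *Fix $\rho>0$ and put $\lambda=2H/(\rho U)$. Let $Z_c$, indexed by the random jobs, be independent with mean zero. Suppose that, for some $0\le\eta=o(1)$,*
$$\mathbb Ee^{tZ_c}\le e^{t^2mq_c/2}\quad(0\le t\le\lambda),\qquad q_c=\rho^2p_c(1-p_c)+\eta p_c.\tag{11}$$
*For any fractional assignment $y$, the sums $Y_v=\sum_cw_{cv}y_{cv}Z_c$ satisfy $\mathbb E\max_vY_v\le(\rho+o(1))U$.*

Proof. Since $(w_{cv}y_{cv})^2\le y_{cv}$, we have $\mathbb Ee^{\lambda Y_v}\le e^{\sigma_v}$, where $\sigma_v=(\lambda^2m/2)\sum_cy_{cv}q_c$. The degree bound and (5) give
$$\sigma_v\le\sigma:=\frac{\lambda^2m\Delta}2(\rho^2\nu+\eta)=(1+o(1))H,
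\qquad \sum_v\sigma_v=O(\sigma sn/\Delta)=O(\sigma e^H).$$
The function $\psi(x)=e^x-1-x$ is convex and nonnegative, and $\mathbb EY_v=0$. Therefore
$$\psi\bigl(\lambda\,\mathbb E\max_vY_v\bigr)\le\sum_v\mathbb E\psi(\lambda Y_v)\le\sum_v(e^{\sigma_v}-1)\le\frac{e^\sigma}\sigma\sum_v\sigma_v=O(e^{\sigma+H}).$$
It follows that $\lambda\,\mathbb E\max_vY_v\le(2+o(1))H$. □

**Proof of (a).** Let $\mathcal E$ be the event that $N_c^j\ge(1-\delta)\theta_j\tilde N_c^j$ for all $j$ and $c$. If it fails, then for some $j$ and $c$,
$$N_c^j<(1-\delta/2)m_jp_c\qquad\text{or}\qquad\tilde N_c^j>(1+\delta/2)mp_c.$$
By Chernoff's bound, this has probability at most $2nKe^{-\Omega(sm)}=n^{-\omega(1)}$.

Define
$$Z_c=(N_c-mp_c)-(1-\delta)\sum_j\theta_j(\tilde N_c^j-mp_c),\qquad Y_v=\sum_cw_{cv}y_{cv}Z_c.$$
The $Z_c$ are independent, have mean zero, and vanish for large jobs. On $\mathcal E$, every quota in Step 3 is filled, so
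$$\Lambda_v=(1-\delta)\sum_j\theta_j\operatorname{load}_v(x^j)+\delta\operatorname{load}_v(x^0)+Y_v.$$
Outside $\mathcal E$, the two sides differ by $O(mn)=O(n^2)$. The coefficients of the plans sum to one. Hence (6) and (10) give
$$\mathbb E[R^*-R]\le\mathbb E\max_vY_v+o(U).\tag{12}$$
It remains to verify (11) with $\rho=\|r\|_2+\delta$.

First we bound the variance. Let $\gamma$ be standard normal, and let $X$ be the $\Psi(\gamma)$-quantile of $\mathrm{Bin}(t,p)$. Uniformly as $tp\to\infty$,
$$\mathbb E\bigl(X-tp-\sqrt{tp(1-p)}\,\gamma\bigr)^2=o(tp).\tag{13}$$
To see this, pass to a subsequence on which $p\to\bar p$. Then $(X-tp)/\sqrt{tp}$ converges in distribution to a centered normal variable of variance $1-\bar p$. Its quantile function therefore converges almost everywhere. The second moments also converge, so the quantile functions converge in $L^2$. This proves (13).

Both $(N_c^j,\gamma_{jc})$ and, for $j\ge2$, $(\tilde N_c^j,\zeta_{jc})$ are coupled as in (13). Since $\theta_j\to\tau_j$,
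$$Z_c=\sqrt{mp_c(1-p_c)}\sum_j\bigl((1-\delta)r_j+\delta\sqrt{\tau_j}\bigr)\gamma_{jc}+e_c,$$
where $\mathbb Ee_c^2=o(mp_c)$ uniformly in $c$. The coefficient vector has norm at most $\rho$. Thus
$$\mathbb EZ_c^2\le\rho^2mp_c(1-p_c)+o(mp_c).\tag{14}$$

Next we bound the higher moments. A centered $\mathrm{Bin}(m,p_c)$ variable has moment generating function at most $e^{t^2mp_c}$ for $|t|\le1$. The variable $Z_c$ is a linear combination of such variables, and the absolute values of its coefficients sum to at most 2. By convexity,
$$\mathbb Ee^{tZ_c}\le e^{4t^2mp_c}\qquad(|t|\le1/2).$$
Since $mp_c\ge1$, it follows that $\mathbb E\exp\bigl(|Z_c|/(2\sqrt{mp_c})\bigr)\le2e$. Moreover, $\lambda\sqrt m=O(\sqrt{H/\Delta})=o(1)$. Taylor's theorem now gives, for $0\le t\le\lambda$,
$$\mathbb Ee^{tZ_c}\le1+\tfrac12t^2\,\mathbb EZ_c^2+O\bigl(t^3(mp_c)^{3/2}\bigr)=1+\tfrac12t^2\bigl(\mathbb EZ_c^2+o(mp_c)\bigr).$$
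With (14), this proves (11).

Lemma D.1 and (12) bound the expected gap by $(\|r\|_2+1/K+o(1))U$, uniformly over networks. By Lemma 3.2, taking $K$ large proves (a).

**Proof of (b).** Apply Lemma 4.2 to the assignment $y$ of Step 1, with sizes $mp_cw_{cv}\le m$. This gives an integral assignment $y'$. Assign the minor jobs to their parents, and build a spanning tree by Lemma 4.1(b). In each round, its pruning is contained in the subtree built from the active jobs. Hence (10) applies, with
$$\Lambda_v\le\operatorname{load}_v(x^0)+m+\sum_cw_{cv}y'_{cv}(N_c-mp_c).$$
For $t\ge0$, the Bennett bound gives
$$\mathbb Ee^{t(N_c-mp_c)}\le\exp\bigl(mp_c(1-p_c)(e^t-1-t)\bigr).$$
Since $\lambda\to0$, condition (11) holds with $\rho=1$, without any assumption on $sm$. Lemma D.1 and the inequality $\Phi(mp)\le\mathbb E\Phi(N)$ complete the proof.

## E PROOF OF THEOREM 5.2

Let $J$ contain all jobs, and let $N_c$ be the actual number of rounds in which $c$ is active. Compute an optimal plan $x$ for $N$. Apply Lemma 4.2 to the fractions $x_{cv}/N_c$, with sizes $N_cw_{cv}\le m$. Assign the jobs with $N_c=0$ to their parents. Every job is now assigned to one node, and the total load on each sensor $v$ is at most $I(v)+\Phi(N)+m$.

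Build a spanning tree by Lemma 4.1(b). In round $i$, the active jobs give a subtree that contains $S_i$, and hence contains the pruned tree. Summing the bound of Lemma 4.1(b) over the rounds, sensor $v$ spends at most
$$I(v)+\Phi(N)+3m\le I(v)-R^*+4m,$$
where the last inequality is (4). Therefore $R\ge R^*-4m$.

## REFERENCES

S. Agrawal, Z. Wang, and Y. Ye. 2014. A dynamic near-optimal algorithm for online linear programming. *Operations Research* 62, 4, 876–890.

arXiv:2612.50517. Tight bounds for online load balancing in random order and under unknown i.i.d. arrivals. Preprint.

Y. Azar, J. Naor, and R. Rom. 1995. The competitiveness of on-line assignments. *Journal of Algorithms* 18, 2, 221–237.

N. Devanur, K. Jain, B. Sivan, and C. Wilkens. 2019. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *Journal of the ACM* 66, 1, Article 7.

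M. Faw, S. Singla, and Y. Wang. 2026. Online allocation using few samples. arXiv:2609.17343.

W. Feller. 1968. *An Introduction to Probability Theory and Its Applications*, Vol. 1, 3rd ed. Wiley.

T. Fukunaga and H. Nagamochi. 2010. Network design with weighted degree constraints. *Discrete Optimization* 7, 4, 246–255.

M. Fürer and B. Raghavachari. 1994. Approximating the minimum-degree Steiner tree to within one of optimal. *Journal of Algorithms* 17, 3, 409–423.

A. Gupta and M. Molinaro. 2016. How the experts algorithm can help solve LPs online. *Mathematics of Operations Research* 41, 4, 1404–1431.

S. Khuller and U. Vishkin. 1994. Biconnectivity approximations and graph carvings. *Journal of the ACM* 41, 2, 214–235.

L. C. Lau and M. Singh. 2013. Additive approximation for bounded degree survivable network design. *SIAM Journal on Computing* 42, 6, 2217–2242.

J. K. Lenstra, D. Shmoys, and É. Tardos. 1990. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46, 259–271.

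W. Liang and Y. Liu. 2007. Online data gathering for maximizing network lifetime in sensor networks. *IEEE Transactions on Mobile Computing* 6, 1, 2–11.

A. Vera and S. Banerjee. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67, 3, 1368–1391.

X. Yu and S. J. Baek. 2017. Energy-efficient collection of sparse data in wireless sensor networks using sparse random matrices. *ACM Transactions on Sensor Networks* 13, 3, Article 22.
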